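# A Short Proof of Two Condition Number Bounds for Block Preconditioners in PDE-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Huang (J. Comput. Math. 32 (2014) 272–283) bounded the condition numbers of two matrices associated with Bai's block-counter-diagonal and block-counter-triangular preconditioners. We derive both bounds from one Gram identity and the Rayleigh quotient inequality. The argument requires a symmetric positive definite mass matrix $M$, a nonsingular stiffness matrix and their $M$-orthonormal choice of basis. It also improves their factor $\kappa_2(M)$ to $\sqrt{\kappa_2(M)}$. We further show that the first of the two matrices is not an eigenvector matrix of the preconditioned matrix, as had been stated, and we give a corrected eigenvector bound.

*Mathematics subject classification:* 65F08, 65F10.

*Key words:* PDE-constrained optimization, GMRES method, Preconditioner, Condition number, Gram matrix.

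## 1. Introduction

Distributed control of the Poisson equation asks for a minimizer of $\frac12\|u-u_*\|_2^2+\beta\|f\|_2^2$ subject to $-\nabla^2u=f$ and boundary conditions, where $u_*$ is a given target and $\beta>0$. After finite element discretization, the optimality conditions read

$$
A\begin{pmatrix}\mathbf f\\ \mathbf u\\ \lambda\end{pmatrix}
=\begin{pmatrix}\mathbf 0\\ \mathbf b\\ \mathbf d\end{pmatrix},
\qquad
A=\begin{pmatrix}2\beta M&0&-M\\0&M&K^T\\-M&K&0\end{pmatrix};
\tag{1.1}
$$

see [4]. Throughout, the mass matrix $M\in\mathbb R^{m\times m}$ is symmetric positive definite and the stiffness matrix $K\in\mathbb R^{m\times m}$ is nonsingular. Symmetry of $K$ is not needed.

Many preconditioners are available for (1.1); see, for example, [2, 4, 6]. We study the two that Bai [1] designed for the GMRES method:

$$
P_{BCD}=\begin{pmatrix}0&0&-M\\0&M&0\\-M&0&0\end{pmatrix},
\qquad
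P_{BCT}=\begin{pmatrix}0&0&-M\\0&M&K^T\\-M&K&0\end{pmatrix}.
$$

Their analysis involves $G=M^{-1}KM^{-1}K^T$. Since $MG$ is symmetric positive definite, $G$ is self-adjoint and positive definite in the inner product $x^TMy$. The spectral theorem therefore gives a real matrix $X$ with

$$
GX=X\Lambda,\qquad X^TMX=I,\qquad \Lambda=\operatorname{diag}(v_1,\dots,v_m),\quad v_l>0.
\tag{1.2}
$$

Fix any such $X$, put $Y=M^{-1}K^TX$, and define

$$
X_D=\begin{pmatrix}X&0&0\\0&-Y&0\\0&0&X\end{pmatrix},\qquad
X_T=\begin{pmatrix}0&0&-X\Lambda\\Y&0&-Y\\0&X&X\end{pmatrix},\qquad
\gamma=\frac{\max\{1,v_{\max}\}}{\min\{1,v_{\min}\}}.
$$

These are the matrices $X_{PBCD}$ and $X_{PBCT}$ of Zhang and Huang [7], with their normalization of $X$ and the free blocks chosen in their proof. Their hypothesis $v_l>0$ is equivalent to the nonsingularity of $K$. Because

$$
\max_l\{v_l,1\}\max_l\{v_l^{-1},1\}=\gamma,\qquad
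\max_l\{v_l^2,v_l,1\}\max_l\{v_l^{-2},v_l^{-1},1\}=\gamma^2,
$$

their main estimates take the following form, where $\kappa_2(Z)=\|Z\|_2\|Z^{-1}\|_2$.

**Theorem 1.1.** (Theorem 2.1 in [7]) $\ \kappa_2(X_D)\le\kappa_2(M)\sqrt\gamma$.

**Theorem 1.2.** (Theorem 2.2 in [7]) $\ \kappa_2(X_T)\le(2+\sqrt3)\,\kappa_2(M)\,\gamma$.

**Remark 1.1.** In [7], on the basis of a result quoted from [1], $X_D$ is called an eigenvector matrix of $P_{BCD}^{-1}A$. This description is incorrect. Theorem 1.1 holds for the explicit matrix $X_D$, but for fixed $M,K$ and small $\beta$ no eigenvector matrix satisfies that bound; see Proposition 2.1. The matrix $X_T$ does diagonalize $P_{BCT}^{-1}A$.

The proofs in [7], which are the only earlier ones we know, have three stages. A transformation built from $M^{1/2}$ and $K^{-1}$ first carries $X_D$ or $X_T$ to an orthogonal matrix. The Gram matrix of its block diagonal part is then split into a mass matrix and a generally nonsymmetric factor. Finally, that factor is diagonalized and estimated through the norms of $X$ and $X^{-1}$.

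We replace these stages by the identity

$$
Y^TMY=X^TKM^{-1}K^TX=X^TMX\Lambda=\Lambda.
\tag{1.3}
$$

It says that the columns of $Y$, like those of $X$, are already orthogonal in the mass inner product, so only their lengths have to be compared. The Euclidean and mass norms are then exchanged once rather than twice, which saves a factor $\sqrt{\kappa_2(M)}$.

From [7] we retain the normalization (1.2) and the idea of splitting off a constant $3\times3$ factor in the triangular case. Working in an inner product adapted to the problem is a standard device; see [3] for its use with minimum residual methods.

Section 2 proves the two bounds and draws their consequences for GMRES. Section 3 examines their sharpness on a model problem, and Section 4 concludes.

## 2. Condition Numbers and Convergence of the Preconditioned GMRES

The whole proof of Theorems 1.1 and 1.2 consists of (1.3), Lemma 2.1 and Theorems 2.1 and 2.2.

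For the consequences, let $r_k$ be the $k$-th residual of unrestarted GMRES applied to the left-preconditioned system, and put $\mathrm{RES}_k=\|r_k\|_2/\|r_0\|_2$. The minimal residual property gives

$$
\mathrm{RES}_k\le\|\varphi(P^{-1}A)\|_2
\tag{2.1}
$$

for every real polynomial $\varphi$ of degree at most $k$ with $\varphi(0)=1$. We write $\mu_{\min},\mu_{\max}$ for the extreme eigenvalues of $M$, and use semicolons to stack blocks vertically.

### 2.1. The Preconditioner $P_{BCD}$

We begin with an elementary form of norm equivalence.

**Lemma 2.1.** *Let $Z=\operatorname{diag}(Z_1,Z_2,Z_3)$ with $Z_i\in\mathbb R^{m\times m}$. If*

$$D=\operatorname{diag}(Z_1^TMZ_1,\;Z_2^TMZ_2,\;Z_3^TMZ_3)$$

*is diagonal with positive diagonal entries, then $Z$ is nonsingular and $\kappa_2(Z)\le\sqrt{\kappa_2(M)\kappa_2(D)}$.*

*Proof.* For a unit vector $z$, the Rayleigh quotient inequality for $M$, summed over the three blocks, gives

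$$\mu_{\min}\|Zz\|_2^2\le z^TDz\le\mu_{\max}\|Zz\|_2^2.$$

Thus $d_{\min}/\mu_{\max}\le\|Zz\|_2^2\le d_{\max}/\mu_{\min}$, where $d_{\min}$ and $d_{\max}$ are the extreme diagonal entries of $D$. The ratio of these two bounds is $\kappa_2(M)\kappa_2(D)$. □

**Theorem 2.1.** *Let $M$ be symmetric positive definite, let $K$ be nonsingular, and let $X$ satisfy (1.2). Then*

$$
\kappa_2(X_D)\le\sqrt{\kappa_2(M)\,\gamma}.
\tag{2.2}
$$

*Proof.* By (1.2) and (1.3), Lemma 2.1 applies to $X_D$ with $D=\operatorname{diag}(I,\Lambda,I)$, and $\kappa_2(D)=\gamma$. □

Since $\kappa_2(M)\ge1$, Theorem 1.1 follows. The next proposition justifies Remark 1.1 and supplies the correction. It is not used in proving either bound.

**Proposition 2.1.** *Under the same assumptions, let $\beta>0$, $p=2\beta v_{\max}$ and $s_l=(v_l/(4\beta^2))^{1/3}$. Then*

1. *$P_{BCD}^{-1}A$ has an eigenvector matrix $E$ with $\kappa_2(E)\le\sqrt{\kappa_2(M)}\,\max_l\{s_l,s_l^{-1}\}$;*
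2. *$X_D$ is not an eigenvector matrix of $P_{BCD}^{-1}A$, and every nonsingular eigenvector matrix $E$ satisfies $\kappa_2(E)\ge p^{-1/3}\|M^{-1}K\|_2$;*
3. *GMRES preconditioned by $P_{BCD}$ satisfies $\mathrm{RES}_k\le\sqrt{\kappa_2(M)}\;p^{\lfloor k/3\rfloor}$.*

*Proof.* Put

$$
N=P_{BCD}^{-1}A-I=\begin{pmatrix}0&-M^{-1}K&0\\0&0&M^{-1}K^T\\-2\beta I&0&0\end{pmatrix}.
$$

If $x_l,y_l$ are the $l$-th columns of $X,Y$, then for all scalars $a,b,c$,

$$
N(ax_l;\,by_l;\,cx_l)=(-v_lb\,x_l;\ c\,y_l;\ -2\beta a\,x_l).
\tag{2.3}
$$

For part 1, let $\theta$ be any cube root of $2\beta v_l$, so that $|\theta|=\sqrt{v_l/s_l}$. By (2.3), $(-v_l\theta^{-1}x_l;\,y_l;\,\theta x_l)$ is an eigenvector of $N$ with eigenvalue $\theta$. After division by $\sqrt{3v_l}$, these vectors are the columns of

$$E=\operatorname{diag}(-XS^{1/2},\,Y\Lambda^{-1/2},\,XS^{-1/2})\,(F\otimes I).$$

Here $S=\operatorname{diag}(s_1,\dots,s_m)$, and $F$ is the unitary matrix with columns $(\omega^{-j};1;\omega^j)/\sqrt3$, where $\omega=e^{2\pi i/3}$ and $j=0,1,2$. Apply Lemma 2.1 to the first factor, with $D=\operatorname{diag}(S,I,S^{-1})$.

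For part 2, (2.3) shows that the column $(x_l;0;0)$ of $X_D$ is not an eigenvector. The eigenvalues just found show that $N$ has spectral radius $p^{1/3}$. Hence any $E$ that diagonalizes $N$ satisfies $\|M^{-1}K\|_2\le\|N\|_2\le\kappa_2(E)\,p^{1/3}$.

For part 3, let $Z=\operatorname{diag}(X,Y\Lambda^{-1/2},X)$. Three applications of (2.3) give $N^3Z=2\beta Z\operatorname{diag}(\Lambda,\Lambda,\Lambda)$. Lemma 2.1 with $D=I$ then yields $\|N^{3j}\|_2\le\sqrt{\kappa_2(M)}\,p^j$. Take $\varphi(t)=(1-t)^{3\lfloor k/3\rfloor}$ in (2.1). □

For fixed $M$ and $K$, the lower bound in part 2 tends to infinity as $\beta\to0$, whereas the bound in Theorem 1.1 does not depend on $\beta$.

### 2.2. The Preconditioner $P_{BCT}$

**Theorem 2.2.** *Let $M$ be symmetric positive definite, let $K$ be nonsingular, and let $X$ satisfy (1.2). Then*

$$
\kappa_2(X_T)\le(2+\sqrt3)\sqrt{\kappa_2(M)}\;\gamma,
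\tag{2.4}
$$

*and $P_{BCT}^{-1}AX_T=X_T\operatorname{diag}(I,I,I+2\beta\Lambda)$.*

*Proof.* Taking the common factor out of each block row gives

$$
X_T=\operatorname{diag}(X\Lambda,Y,X)\,(T\otimes I),\qquad
T=\begin{pmatrix}0&0&-1\\1&0&-1\\0&1&1\end{pmatrix}.
$$

Lemma 2.1 applies to the first factor with $D=\operatorname{diag}(\Lambda^2,\Lambda,I)$, and $\kappa_2(D)=\gamma^2$. The characteristic polynomial of $T^TT$ is $(t-1)(t^2-4t+1)$, with roots $1$ and $2\pm\sqrt3$. Hence $\kappa_2(T\otimes I)=2+\sqrt3$, and submultiplicativity of $\kappa_2$ gives (2.4).

It remains to check the eigenvectors. The matrix $A-P_{BCT}=\operatorname{diag}(2\beta M,0,0)$ annihilates the first two block columns of $X_T$. Since $MY=K^TX$ and $KY=MX\Lambda$, the third block column $C$ satisfies $P_{BCT}C=(-MX;0;0)$. Therefore $(A-P_{BCT})C=2\beta P_{BCT}C\Lambda$, as required. □

This proves Theorem 1.2. Up to the order and signs of its columns, $T\otimes I$ is the inverse of the matrix $Q$ in [7]. The constant $2+\sqrt3$ cannot be lowered in general: when $M=K=I$, the first factor is orthogonal and (2.4) is an equality.

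By Theorem 2.2, the spectrum of $P_{BCT}^{-1}A$ lies in $[1,1+p]$, where $p=2\beta v_{\max}$. The Chebyshev polynomial of degree $k$ for this interval, normalized to equal $1$ at the origin, is bounded on the interval by $2\rho^k$, where $\rho=(\sqrt{1+p}-1)/(\sqrt{1+p}+1)$; see [5, Section 6.11]. Thus (2.1) gives

$$
\mathrm{RES}_k\le2(2+\sqrt3)\sqrt{\kappa_2(M)}\;\gamma\,\rho^k.
$$

## 3. Numerical Illustration

On the unit square, the domain used in [7], the bounds can be evaluated in closed form.

**Example 3.1.** *Take Dirichlet conditions and bilinear elements on a uniform mesh of width $h=1/n$, $n\ge2$. On the interior nodes,*

$$M=M_1\otimes M_1,\qquad K=K_1\otimes M_1+M_1\otimes K_1,$$

*where $M_1=\frac h6\operatorname{tridiag}(1,4,1)$ and $K_1=\frac1h\operatorname{tridiag}(-1,2,-1)$ have order $n-1$.*

Tensor products of discrete sine vectors diagonalize both $M$ and $M^{-1}K$. With $c_i=\cos(i\pi h)$, the respective eigenvalues are

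$$
\frac{h^2}{9}(2+c_i)(2+c_j)
\quad\text{and}\quad
\frac6{h^2}\left(\frac{1-c_i}{2+c_i}+\frac{1-c_j}{2+c_j}\right),
\qquad 1\le i,j\le n-1.
$$

The latter exceed $1$, because $1-c_i\ge2h^2$. As $G=(M^{-1}K)^2$, we obtain

$$
\sqrt{\kappa_2(M)}=\frac{2+c_1}{2-c_1},\qquad
\sqrt\gamma=\sqrt{v_{\max}}=\frac{12(1+c_1)}{h^2(2-c_1)}.
$$

The eigenvector $x$ with $i=j=n-1$ belongs to both $\mu_{\min}$ and $v_{\max}$. Normalize it by $x^TMx=1$. Then $z=X^{-1}x$ is a unit vector, and

$$\|Yz\|_2=\sqrt{\gamma/\mu_{\min}},\qquad \|X\Lambda z\|_2=\gamma/\sqrt{\mu_{\min}}.$$

These are lower bounds for $\|X_D\|_2$ and $\|X_T\|_2$, respectively. Both matrices contain the block column $(0;0;X)$, and $XX^T=M^{-1}$, so their smallest singular values are at most $\mu_{\max}^{-1/2}$. Together with (2.2), this shows that

$$
\kappa_2(X_D)=\sqrt{\kappa_2(M)\gamma},\qquad \kappa_2(X_T)\ge\sqrt{\kappa_2(M)}\,\gamma.
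$$

In this example, therefore, (2.2) is exact and (2.4) overestimates by a factor of at most $2+\sqrt3$.

**Table 3.1.** The bounds for Example 3.1, evaluated from the formulas above.

| $h$ | $2^{-3}$ | $2^{-4}$ | $2^{-5}$ |
|---|---|---|---|
| Theorem 1.1 | $1.01\times10^4$ | $5.11\times10^4$ | $2.17\times10^5$ |
| Theorem 2.1 (exact) | $3.73\times10^3$ | $1.75\times10^4$ | $7.27\times10^4$ |
| Theorem 1.2 | $5.19\times10^7$ | $1.14\times10^9$ | $1.97\times10^{10}$ |
| Theorem 2.2 | $1.91\times10^7$ | $3.89\times10^8$ | $6.62\times10^9$ |

The first and third rows agree with the bounds tabulated in [7]. The computed condition numbers in [7, Table 3.1] differ from the second row, and two of them exceed it. For these $M$ and $K$, those values cannot correspond to an $X$ normalized as in (1.2).

## 4. Conclusion

For symmetric positive definite $M$, nonsingular $K$ and $M$-orthonormal $X$, both estimates of Zhang and Huang follow from $Y^TMY=\Lambda$ and one comparison of norms, with $\sqrt{\kappa_2(M)}$ in place of $\kappa_2(M)$. The same comparison bounds the condition number of a true eigenvector matrix of $P_{BCD}^{-1}A$, for which dependence on $\beta$ is unavoidable.
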